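# Minimization of Tikhonov Functionals with $L^r$ Data Terms: Linear Convergence through Rough Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Tikhonov functionals with a data term in $L^r$, $1\le r<2$, gradient methods can converge sublinearly. We show that rough noise removes this obstruction. If the data contain Gaussian noise of Hurst index $H\in(0,1)$ and the operator $A$ maps into a Hölder space of sufficiently high order, then the data term is almost surely 2-smooth on bounded sets. The dual method with a small constant stepsize then converges linearly in every smooth 2-convex solution space, and so does steepest descent when that space is a Hilbert space. In the Hilbert case, for $H$-Hölder exact data and starting point zero, it suffices that $AA^*$ maps $L^\infty$ into $C^s$ with $s>H$. For $s<H$ the $L^1$ functional can have a kink at its minimizer. For an arbitrary compact operator on a Hilbert space, both methods converge linearly for a prevalent set of data.

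## 1. Introduction

We consider a linear operator equation
$$Ax=y, \tag{1.1}$$
where $A$ maps a real Banach space $X$ continuously into $L^r(\Omega)$, with $\Omega=[0,1]^d$ and $1\le r<2$. Such data spaces, above all $L^1$, are used when the measurements contain outliers; see the monograph [2]. A regularized solution of (1.1) is the minimizer $x^\dagger$ of
$$\Psi(x)=F(x)+\frac\alpha2\|x\|^2,\qquad F(x)=\frac1r\|Ax-y\|_r^r,\qquad\alpha>0. \tag{1.2}$$

Bonesky, Kazimierski, Maass, Schöpfer, and Schuster [1] studied two iterations for (1.2). With the duality mappings $J$ of $X$ and $J^*$ of $X^*$, these are the dual method
$$Jx_{n+1}=Jx_n-\mu_n\psi_n,\qquad\psi_n\in\partial\Psi(x_n), \tag{1.3}$$
and the steepest descent method
$$x_{n+1}=x_n-\mu_nJ^*\big(\nabla\Psi(x_n)\big). \tag{1.4}$$
They proved strong convergence of both. Their theorem on (1.4) excludes $L^1$. The method (1.3) admits every data space, but they suspected that it is inherently slow.

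Convergence rates for these and related methods were later obtained by Kazimierski [3], Bredies [4], and Diakonikolas and Guzmán [5]. For $r<2$ the general rates are algebraic. Adil et al. [6] obtain linear convergence for $\ell_r$ regression with $r>1$, at a speed that depends on the dimension. Clason et al. [7] treat $r=1$ by a semismooth Newton method after smoothing the problem. For the closely related bang-bang control problems, fast convergence is known from Dunn [8], Kunisch and Walter [9], and Wachsmuth and Wachsmuth [10], under nondegeneracy assumptions on the unknown solution.

The analysis in [1] makes no use of the noise. Our aim is to show that a single realization of rough noise, however small, makes $F$ smooth. Let $y=y_0+\sigma\eta$, where $\sigma>0$ and $\eta$ is a Gaussian field of Hurst index $H\in(0,1)$ in the sense of Section 2.3. Brownian motion is an example. Suppose that
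$$s>H\ \text{ and }\ y_0\in C^H,\qquad\text{or}\qquad s>\frac{dH}{d-H}\ \text{ and }\ y_0\in L^r\text{ is arbitrary}.$$
We prove that the following statements hold almost surely, for all $\alpha>0$.

1. If $A:X\to C^s$ is bounded, then $F$ is 2-smooth on bounded sets. For $r=1$ it is even twice continuously differentiable. The method (1.3) with a small constant stepsize converges linearly if $X$ is smooth and 2-convex. The method (1.4) with exact line search converges linearly if $X$ is a Hilbert space.
2. If $X$ is a Hilbert space, linear convergence from $x_0=0$ requires only that $AA^*:L^\infty\to C^s$ is bounded, and that $y_0$ is bounded when $r>1$.

The bound $s>H$ is the natural limit. For $r=1$ and $s<H$ the minimizer can reproduce the noise exactly, and $\Psi$ then has a kink there. Without noise, both methods can be sublinear for every choice of stepsizes. Finally, for any compact operator on a Hilbert space we obtain linear convergence for almost every $y\in L^r$ in the sense of prevalence.

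That irregular paths can smooth a nonlinearity is known from differential equations; see Davie [11], Catellier and Gubinelli [12], and, for prevalence, Galeati and Gubinelli [13]. Our main estimate bounds the local time of $y$ on all Hölder graphs simultaneously. For Brownian motion this question, with its critical exponent $1/2$, is due to Bass and Burdzy [14]. We need a localized and quantitative version for fields with a drift. Its proof combines concentration and nets scale by scale, in the manner of Shmerkin and Suomala [15].

Section 2 collects the tools, and Section 3 establishes the smoothness of $F$. The two methods are treated in Sections 4 and 5, and general compact operators in the appendix.

## 2. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. For $s=n+\gamma$ with an integer $n\ge0$ and $0<\gamma\le1$, the space $C^s$ consists of the functions on $\Omega$ whose derivatives of order $n$ are $\gamma$-Hölder. The side length of a dyadic cube $Q\subset\Omega$ is $\ell(Q)$.

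### 2.1. Duality mappings and Bregman distances

We use the terminology of [1, Section 2] and write $J=J_2$. If $X$ is smooth and 2-convex, then $J$ is bijective with inverse $J^*$. By [1, Lemma 2.7] there is $c_X>0$ with
$$\Delta(x,x'):=\tfrac12\|x\|^2-\langle Jx,x'\rangle+\tfrac12\|x'\|^2\ge c_X\|x-x'\|^2. \tag{2.1}$$
Expanding the definition gives
$$\Delta(x,x'')-\Delta(x,x')-\Delta(x',x'')=\langle Jx'-Jx,\,x''-x'\rangle. \tag{2.2}$$
If $X$ is 2-smooth, the Xu–Roach inequality [1, Theorem 2.3] provides $G_X$ with
$$\tfrac12\|x-z\|^2\le\tfrac12\|x\|^2-\langle Jx,z\rangle+\tfrac{G_X}2\|z\|^2. \tag{2.3}$$

### 2.2. The data term

Put $\rho(a)=|a|^r/r$ and $\rho'(a)=|a|^{r-1}\operatorname{sign}a$, with $\rho'(0)=0$. Then $F'(x):=A^*\rho'(Ax-y)$ is a subgradient of $F$ at $x$.

**Definition 2.1.** We call $F$ *2-smooth on* $\mathcal K\subset X$ with constant $L>0$ if
$$F(x+z)\le F(x)+\langle F'(x),z\rangle+L\|z\|^2\qquad\text{for all }x\in\mathcal K,\ z\in X. \tag{2.4}$$

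In this case $F$ is Fréchet differentiable at every point of $\mathcal K$.

The distributional derivative $\rho''$ is a positive measure. Its restriction $\vartheta$ to $[-1,1]$ has mass 2, and outside $[-1,1]$ it has density at most 1. Moreover, $|\rho'(a+b)-\rho'(a)|\le2|b|^{r-1}$. Hence
$$\rho(a+b)-\rho(a)-\rho'(a)b\le\min\Big\{2|b|^r,\ 2b^2+|b|\,\vartheta\big([a-|b|,a+|b|]\big)\Big\}. \tag{2.5}$$

### 2.3. The noise

**Definition 2.2.** A continuous centered Gaussian field $\eta$ on $\Omega$ is a *noise of Hurst index* $H\in(0,1)$ if
$$\mathbb E|\eta(t)-\eta(t')|^2=\int_{\mathbb R^d}|e^{iw\cdot(t-t')}-1|^2f(w)\,dw\le C|t-t'|^{2H}$$
for some function $f$ with $f(w)\ge c(1+|w|)^{-d-2H}$.

Fractional Brownian fields and Matérn fields of index $H$ are examples. The data are
$$y=y_0+\sigma\eta,\qquad\sigma>0,\quad y_0\in L^r(\Omega). \tag{2.6}$$
We fix $\beta\in[0,H)$. If $\beta>0$, we assume that $y_0$ has finite Hölder seminorm $\Lambda=[y_0]_\beta$. If $\beta=0$, we assume nothing more and put $\Lambda=0$, so that $y_0$ may contain arbitrary outliers. We set
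$$s_*=H\,\frac{d-\beta}{d-H}. \tag{2.7}$$
The two cases in the introduction correspond to $\beta\uparrow H$ and $\beta=0$.

### 2.4. Heat kernels and concentration

Let $G_v$ be the centered Gaussian density of variance $v$, and let $\varphi_v(a)=\sum_{n\in\mathbb Z}G_v(a+n)$. Write $p_v$ for either kernel. Then $p_v*G_w=p_{v+w}$. For bounded $v$ and $|e|\le\sqrt v$, direct calculation gives
$$p_v(a)\le Cv^{-1/2}\exp\big(-\operatorname{dist}(a,\mathbb Z)^2/4v\big), \tag{2.8}$$
$$p_v(a+e)\le C\varphi_{2v}(a),\qquad|p_v(a+e)-p_v(a)|\le C|e|v^{-1/2}\varphi_{2v}(a). \tag{2.9}$$

Let $U$ be a sum of independent random variables with values in $[0,b]$, and let $0<\delta\le1$. Then $\mathbb Ee^{\pm\delta U/b}\le\exp((\pm\delta+\delta^2)\mathbb EU/b)$, which yields the Chernoff bound
$$\mathbb P\big(|U-\mathbb EU|>\delta\,\mathbb EU+b\delta^{-2}\big)\le2e^{-1/\delta}. \tag{2.10}$$

## 3. Smoothness of the data term

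By (2.5) we have to control the set where $Ax-y$ is small. Since the minimizer and the iterates depend on the noise, the estimate must be uniform in $x$.

### 3.1. Sublevel sets of the residual

Let $\mathcal H_R=\{h_0+a:\|h_0\|_{C^s}\le R,\ a\in\mathbb R\}$.

**Theorem 3.1.** *Let $y$ be given by (2.6), and let $s>s_*$. There are an exponent $m$ and a random variable $Z$ such that almost surely*
$$\big|\{t\in Q:|y(t)-h(t)|\le\varepsilon\}\big|\le M\varepsilon\,\ell(Q)^{d-s},\qquad M=\frac Z\sigma\Big(1+\frac{\Lambda+R}\sigma\Big)^m, \tag{3.1}$$
*for all $R,\varepsilon>0$, all $h\in\mathcal H_R$, and all dyadic cubes $Q\subset\Omega$. All moments of $Z$ are finite. The exponent and the bounds on these moments depend only on $s$, $\beta$, and the law of $\eta$.*

*Proof.* The proof has five steps.

1. We split the noise into independent scales.
2. We introduce a quantity $S_k$ that controls the sublevel sets at scale $k$.
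3. We estimate the effect of one further scale on cubes where $h$ is nearly a polynomial.
4. We use $S_k$ to show that few of these cubes contribute.
5. We deduce that $(S_k)$ is bounded.

(i) Take a smooth function $\chi$ supported in the ball of radius $1/2$, with $\|\chi\|_2=1$. With independent white noises $W_j$ define
$$\xi_j(t)=\int2^{jd/2}\chi(2^j(t-t'))\,W_j(dt'),\qquad a_j=2^{-Hj},\qquad\zeta=\sum_{j\ge1}a_j\xi_j .$$
Each $\xi_j(t)$ is standard normal. The spectral density of $\zeta$ is a constant multiple of
$$\sum_{j\ge1}2^{-(d+2H)j}|\hat\chi(2^{-j}w)|^2\le C(1+|w|)^{-d-2H}.$$
So, for a small $\sigma_0>0$, the increments of $\eta$ have the same law as those of $\sigma_0\zeta+\eta'$, where $\eta'$ is an independent Gaussian field with $\mathbb E|\eta'(t)-\eta'(t')|^2\le C|t-t'|^{2H}$. By Kolmogorov's criterion, $[\eta']_\beta$ has all moments.

The assertion is unaffected by adding a constant to $y$. We divide $y,h,R,\varepsilon$ by $\sigma\sigma_0$ and keep their names. We may then assume $y=\tilde y+\zeta$, where $\tilde y=y_0/(\sigma\sigma_0)+\eta'/\sigma_0$ is independent of $\zeta$. For $k\ge1$ put
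$$y_k=\tilde y+\sum_{j\le k}a_j\xi_j,\qquad v_k=\sum_{j>k}a_j^2=\frac{a_k^2}{4^H-1}.$$

Let $N_j=\|\xi_j\|_\infty+2^{-j}\|\nabla\xi_j\|_\infty$, with norms on $\Omega$. Up to a factor 2, this is a maximum of $2^{jd}$ variables with a fixed law and Gaussian tails. Hence $(\mathbb EN_j^n)^{1/n}\le C_n\sqrt j$, and $\Gamma=\sum_j2^{-(H-\beta)j}N_j$ has all moments. In particular $\|y_k-y\|_\infty\to0$, and
$$[y_k-\tilde y]_\beta\le C\Gamma,\qquad\|y_{k+1}-y_k\|_\infty\le\Gamma2^{-\beta k}. \tag{3.2}$$

(ii) Define
$$S_k=\max\Big\{1,\ \sup_{Q,\ h\in\mathcal H_R}\ell(Q)^{s-d}\int_Q\varphi_{v_k}(y_k-h)\,dt\Big\}.$$
By (2.8), $S_k\le C2^{Hk}$. Since $\mathcal H_R$ is invariant under the addition of constants, we may integrate over shifts of $h$. Integration against $G_{v_k}$ gives
$$\int_Q\varphi_{2v_k}(y_k-h)\,dt\le S_k\,\ell(Q)^{d-s}. \tag{3.3}$$
Integration over $[-\varepsilon,\varepsilon]$ gives, for $\varepsilon\ge\sqrt{v_k}$,
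$$\big|\{t\in Q:\operatorname{dist}(y_k-h,\mathbb Z)\le\varepsilon\}\big|\le C\varepsilon S_k\,\ell(Q)^{d-s}. \tag{3.4}$$

(iii) Because $s>s_*$, we can choose $\kappa>0$ with
$$4\kappa+(d-\beta)(H+2\kappa)/s\le d-H.$$
Put $\delta=\delta_k=2^{-\kappa k}$, and let $\lambda=\lambda_k$ be the largest power of 2 with $\lambda^s\le\delta^2a_k$. The choice of $\kappa$ implies
$$\lambda\ge2^{-k},\qquad\delta^{-3}\lambda^{\beta-d}\,2^{-k(d-H)}\le C\delta. \tag{3.5}$$
For a dyadic cube $P$ of side $\lambda$ and either kernel $p$, set
$$D_P(h)=\int_P\big(p_{v_{k+1}}(y_{k+1}-h)-p_{v_k}(y_k-h)\big)\,dt .$$

Fix a function $g$ on $P$ and condition on $\tilde y,\xi_1,\dots,\xi_k$. Then $D_P(g)$ has mean zero, since $v_k=v_{k+1}+a_{k+1}^2$. Divide $P$ into cubes of side $2^{-k}$ and sort them into $2^d$ classes by the parity of their coordinates. Within each class the restrictions of $\xi_{k+1}$ are independent. Each small cube contributes a number in $[0,C2^{-k(d-H)}]$ to $\int_Pp_{v_{k+1}}(y_{k+1}-g)$. Applying (2.10) to each class, we obtain
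$$|D_P(g)|\le\delta\int_Pp_{v_k}(y_k-g)\,dt+C\delta^{-2}2^{-k(d-H)}, \tag{3.6}$$
except with probability $2^{d+1}e^{-1/\delta}$.

Suppose $\|h\|_{C^s}\le1/\delta$. On $P$, the function $h$ differs from its Taylor polynomial by at most $C\lambda^s/\delta\le C\delta a_k$. Round the coefficients to multiples of $\delta a_k$. This gives a deterministic set of at most $2^{Ck}$ polynomials which approximates every such $h$ on $P$ to within $C\delta a_k$.

The probability that (3.6) fails for some cube $P$, some polynomial in its set, or one of the two kernels is at most $2^{Ck}\exp(-2^{\kappa k})$. Thus no failure occurs from a random index $k_0$ on. This index does not depend on $R$, and all moments of $2^{Hk_0}$ are bounded by constants. We also take $k_0$ larger than a fixed constant, so that the estimates below that need large $k$ are valid.

By (2.9), for $k\ge k_0$ and $\|h\|_{C^s}\le1/\delta$,
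$$|D_P(h)|\le C\delta\int_P\big(\varphi_{2v_k}(y_k-h)+\varphi_{2v_{k+1}}(y_{k+1}-h)\big)\,dt+C\delta^{-2}2^{-k(d-H)}. \tag{3.7}$$

(iv) Let $B=C(1+R+\Gamma+[\tilde y]_\beta)$ with $C$ large, omitting the last term if $\beta=0$. Let $k_1$ be the first index $k\ge k_0$ with $1/\delta_k\ge B$, and consider $k\ge k_1$. We treat two cases together: $p=G$ with $\|h\|_{C^s}\le R$, and $p=\varphi$ with $h\in\mathcal H_R$. In the second case we may subtract an integer from $h$, so (3.7) applies in both.

Put $\omega=\lambda^\beta/\delta$, and note that $\omega\ge a_k/\delta$. Call $P$ *active* if $\operatorname{dist}(y_k-h,\mathbb Z)\le2\omega$ somewhere on $P$. On an active cube this distance is at most $3\omega$ everywhere. For $\beta>0$ this follows from (3.2), since $y_k-h$ oscillates on $P$ by at most $B\lambda^\beta\le\omega$. For $\beta=0$ it holds because $\omega\ge1$.

By (3.4), a dyadic cube $Q$ with $\ell(Q)\ge\lambda$ therefore contains at most
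$$C\omega\lambda^{-d}S_k\,\ell(Q)^{d-s}$$
active cubes. By (3.5), the sum of the last term of (3.7) over these cubes is at most $C\delta S_k\ell(Q)^{d-s}$.

On an inactive cube, (3.2) shows that both $y_k-h$ and $y_{k+1}-h$ have distance at least $\omega$ from $\mathbb Z$. By (2.8), both integrands in $D_P(h)$ are then at most $Ca_k^{-1}e^{-c/\delta^2}\le\delta$. Using (3.3) for the integrals in (3.7), we arrive at
$$\sum_{P\subset Q}|D_P(h)|\le C\delta_k(S_k+S_{k+1})\,\ell(Q)^{d-s}. \tag{3.8}$$

(v) If $\ell(Q)<\lambda$, then
$$\ell(Q)^{s-d}\int_Q\varphi_{v_{k+1}}(y_{k+1}-h)\,dt\le C\lambda^s/a_k\le1.$$
Hence (3.8) with $p=\varphi$ gives $S_{k+1}\le S_k+C\delta_k(S_k+S_{k+1})$. As $S_{k+1}$ is finite and $k$ is large, $S_{k+1}\le(1+C\delta_k)S_k$. The $\delta_k$ are summable, so
$$\sup_{k\ge k_1}S_k\le C2^{Hk_1}\le C2^{Hk_0}B^{H/\kappa}. \tag{3.9}$$
Given $\varepsilon>0$, choose $k\ge k_1$ with $\|y-y_k\|_\infty\le\varepsilon$ and $\sqrt{v_k}\le\varepsilon$, and apply (3.4) with $2\varepsilon$. Undoing the normalization yields (3.1) with $m=H/\kappa$ and $Z=C2^{Hk_0}(1+\Gamma+[\eta']_\beta)^m$. ∎

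### 3.2. Quadratic estimates

We consider two assumptions on the operator, each with some $s>s_*$.

**(A)** $A$ maps $X$ boundedly into $C^s$.

**(B)** $X$ is a Hilbert space and $AA^*$ maps $L^\infty$ boundedly into $C^s$. If $r>1$, then $y_0$ is bounded.

For example, integration on $L^2(0,1)$ satisfies (B) with $s=2$. For $r=1$ and Brownian noise, every $y_0\in L^1$ is then admissible.

**Theorem 3.2.** *Let $y$ be given by (2.6). Almost surely the following holds.*

1. *Under* (A), *$F$ is 2-smooth on every bounded subset of $X$.*
2. *Under* (B), *$F$ is 2-smooth on $\mathcal K_b=\{A^*u/\alpha:\|u\|_\infty\le b\}$ for all $\alpha,b>0$. For all sufficiently large $b$, this set contains $x^\dagger$ and is invariant under $x\mapsto-F'(x)/\alpha$.*

*In both cases one can take $L=C(1+M)$, where $M$ has the form (3.1) and $R$ bounds $\|Ax\|_{C^s}$ on the set in question.*

*Proof.* Let $\|Ax\|_{C^s}\le R$, $g=Az$, and $\tau=\|z\|>0$. By (2.5),
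$$F(x+z)-F(x)-\langle F'(x),z\rangle\le2\|g\|_2^2+2\sup_{h\in\mathcal H_R}\int_{\{|y-h|\le|g|\}}|g|\,dt. \tag{3.10}$$
Under (A) we have $\|g\|_\infty\le C\tau$, and (3.1) bounds the integral by $M\|g\|_\infty^2$. This proves (1).

Assume (B). A symmetric operator that is bounded on $L^\infty$ is bounded in the $L^1$ norm by duality, and hence on $L^2$ by interpolation. Applied to $AA^*$, this gives $\|g\|_2\le C\tau$.

Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. These projections are uniformly bounded on $L^\infty$. Thus $(I-\Pi_j)AA^*(I-\Pi_j)$ has norm at most $C2^{-js}$ on $L^\infty$, and therefore on $L^2$. It follows that $\|(I-\Pi_j)g\|_2\le C2^{-js/2}\tau$. With $\Pi_{-1}=0$ and $g_j=(\Pi_j-\Pi_{j-1})g$, we get
$$g=\sum_{j\ge0}g_j,\qquad\|g_j\|_2\le C2^{-js/2}\tau .$$

Apply Theorem 3.1 with an exponent $s'\in(s_*,s)$. The measures $d\nu_\varepsilon=\varepsilon^{-1}1_{\{|y-h|\le\varepsilon\}}dt$ then satisfy $\nu_\varepsilon(Q)\le M\ell(Q)^{d-s'}$. On a dyadic cube of side $2^{-j}$ we have $\|g_j\|_{L^\infty(Q)}\le C2^{jd/2}\|g_j\|_{L^2(Q)}$. Hence, for $q\ge2$,
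$$\int|g_j|^q\,d\nu_\varepsilon\le CM\,2^{j(s'-d+q(d-s)/2)}\tau^q .$$
The exponent is negative for $q=2$, and so for some $q>2$. For this $q$, summation over $j$ gives $\int|g|^qd\nu_\varepsilon\le CM\tau^q$, uniformly in $\varepsilon$.

We split the integral in (3.10) according to the size of $g$. The set $\{|g|\le\tau\}$ contributes at most $M\tau^2$. With $\varepsilon_i=2^{i+1}\tau$ and $i\ge0$, the set $\{2^i\tau<|g|\le\varepsilon_i\}$ contributes at most
$$\varepsilon_i^2\,\nu_{\varepsilon_i}\big(\{|g|>2^i\tau\}\big)\le CM\tau^22^{-i(q-2)}.$$
These bounds are summable, so (2.4) holds on $\mathcal K_b$.

For $r=1$, the set $\mathcal K_b$ is invariant when $b\ge1$. For $r>1$ and $x\in\mathcal K_b$ we have $\|\rho'(Ax-y)\|_\infty\le(Cb/\alpha+\|y\|_\infty)^{r-1}$. This is at most $b$ when
$$b\ge(1+C/\alpha+\|y\|_\infty)^{(r-1)/(2-r)}. \tag{3.11}$$
Finally, let $\bar x$ minimize $\Psi$ over the weakly compact convex set $\mathcal K_b$. The functional $\Psi$ is differentiable at $\bar x$, and $\bar x-\nabla\Psi(\bar x)/\alpha=-F'(\bar x)/\alpha$ lies in $\mathcal K_b$. The optimality condition gives $-\|\nabla\Psi(\bar x)\|^2\ge0$. Hence $\bar x=x^\dagger$. ∎

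**Theorem 3.3.** *Let $r=1$, let $y$ be given by (2.6), and assume* (A). *Almost surely $F$ is twice Fréchet differentiable on $X$, and $F''$ is Hölder continuous on bounded sets.*

*Proof.* We use the normalization from the proof of Theorem 3.1 and consider $\Phi(h)=\|h-y\|_1$ on $C^s$. The smooth functionals $\Phi_k(h)=\int(\rho*G_{v_k})(h-y_k)\,dt$ converge uniformly to $\Phi$, and
$$\Phi_k''(h)[g,g]=2\int G_{v_k}(y_k-h)\,g^2\,dt .$$
Let $\|h\|_{C^s}\le R$ and $\|g\|_{C^s}\le1$. On each cube $P$ of side $\lambda_k$, the function $g^2$ is constant up to $C\lambda_k^{\min(s,1)}$. Using (3.8) with $p=G$, and then (3.9), we find for $k\ge k_1$
$$\|\Phi_{k+1}''(h)-\Phi_k''(h)\|\le C\big(\delta_k+\lambda_k^{\min(s,1)}\big)(S_k+S_{k+1})\le C_R2^{-ck},$$
with a random constant $C_R$.

So the second derivatives converge uniformly on bounded sets, and by Taylor's formula so do the first derivatives. Thus $\Phi$ is twice differentiable. Since $\|\Phi_k'''\|\le C4^{Hk}$, we have on the ball of radius $R$
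$$\|\Phi''(h)-\Phi''(h')\|\le C_R2^{-ck}+C4^{Hk}\|h-h'\|_{C^s}\qquad(k\ge k_1).$$
Optimizing over $k$ gives Hölder continuity. It remains to compose with $A$. ∎

In particular, if $X$ is a Hilbert space, then $\Psi''\ge\alpha I$, and Newton's method for the unsmoothed $L^1$ functional converges locally superlinearly.

Hölder regularity of $A$ can be dropped if the distribution of the noise may be adapted to $A$. A Borel set $E\subset L^r$ is *prevalent* [16] if there is a random element $\zeta$ of $L^r$ such that, for every $y_0\in L^r$, one has $y_0+\zeta\in E$ almost surely. Consider the following assumption.

**(C)** $X$ is 2-smooth and $A:X\to L^r$ is compact, or $X$ is arbitrary and $A:X\to L^2$ is compact.

**Theorem 3.4.** *Under* (C), *the set of $y\in L^r$ for which $F$ is 2-smooth on every bounded subset of $X$ is prevalent.*

The proof is given in the appendix.

### 3.3. Two examples

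The first example shows that the exponent $H$ cannot be lowered.

**Example 3.5.** Let $r=1$, $X=L^2(\Omega)$, $y_0\in C^H$, and $0<s<1$. Take $A=(I-\Delta_N)^{-s/4}$, where $\Delta_N$ is the Neumann Laplacian. After even reflection, $AA^*$ is the Bessel potential of order $s$. It maps $L^\infty$ into $C^s$, and $C^{\gamma-s}$ onto $C^\gamma$ for $s<\gamma<1$ [17, Chapter V].

If $s>H$, then (B) holds with $\beta$ close to $H$. If $s<H$, then almost surely $y\in C^\gamma$ for some $\gamma>s$, so $y=AA^*u$ with $u\in L^\infty$. For all $z\in X$,
$$\Psi(A^*u+z)-\Psi(A^*u)=\|Az\|_1+\alpha\langle u,Az\rangle+\tfrac\alpha2\|z\|^2\ge(1-\alpha\|u\|_\infty)\|Az\|_1 .$$
Whenever $\alpha\|u\|_\infty<1$, the minimizer is therefore $x^\dagger=A^*u$. It fits the noisy data exactly, and $\Psi$ is not differentiable there. This is the exact penalization effect described by Burger and Osher [18].

The second example shows that the noise is needed. It adapts the classical chain construction [19].

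**Example 3.6.** Let $1\le r<2$, $s>0$, $X=\ell_2$, and $\alpha=1$. Choose smooth functions $w_k\ge0$ with disjoint supports, $\|w_k\|_r=1$, and $\|w_k\|_{C^s}\le Ck^C$. For a large integer $N$ put
$$z_k=k^{-2N/r},\qquad p_k=z_k^{1-r}\Big(k^{-2N}+2\sum_{j>k}j^{-2N}\Big),\qquad q_k=p_k+z_k .$$
With $x(0)=0$, define
$$Ax=\sum_{k\ge1}\big(p_kk^Nx(k)-q_k(k-1)^Nx(k-1)\big)w_k,\qquad y=q_1w_1 .$$
The coefficients are $O(k^{1-N(2/r-1)})$, so $A:\ell_2\to C^s$ is bounded for large $N$.

For $x(k)=k^{-N}$ we have $Ax-y=-\sum_kz_kw_k$ and
$$F'(x)(k)=-k^N\big(p_kz_k^{r-1}-q_{k+1}z_{k+1}^{r-1}\big)=-k^{-N}.$$
Hence this $x$ is $x^\dagger$. Start either method at zero, using the subgradient $F'(x_n)+x_n$. By induction, $x_n$ is supported in the first $n$ coordinates. Thus $\|x_n-x^\dagger\|\ge(n+1)^{-N}$ for every choice of stepsizes.

## 4. The dual method

For (1.3) we need (2.4) only at the minimizer. We write $\Delta_n=\Delta(x_n,x^\dagger)$.

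**Theorem 4.1.** *Let $X$ be smooth and 2-convex, and let $F$ be 2-smooth on $\{x^\dagger\}$ with constant $L$. The latter holds almost surely for data (2.6) under* (A) *or* (B), *and for a prevalent set of data under* (C). *Consider the iteration*

*(S$_0$) choose $x_0\in X$ and $0<\mu\le\min\{1/(2\alpha),\ \alpha c_X^2/(16L^2)\}$;*

*(S$_1$) for $n\ge0$ choose any $\psi_n\in\partial\Psi(x_n)$ and set $x_{n+1}=J^*(Jx_n-\mu\psi_n)$.*

*Then*
$$c_X\|x_n-x^\dagger\|^2\le\Delta_n\le(1-\mu\alpha/2)^n\Delta_0 .$$

*Proof.* Write $\psi_n=f_n+\alpha Jx_n$ with $f_n\in\partial F(x_n)$, and put $e_n=f_n-F'(x^\dagger)$. By monotonicity, $\langle e_n,x_n-x^\dagger\rangle\ge0$.

For every $z$ we have $\langle f_n,z\rangle\le F(x_n+z)-F(x_n)$. Bound the first term above by (2.4) at $x^\dagger$, and $F(x_n)$ below by the subgradient inequality at $x^\dagger$. This gives $\langle e_n,z\rangle\le L\|x_n-x^\dagger+z\|^2$. Taking the supremum over $\|z\|=\|x_n-x^\dagger\|$ yields
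$$\|e_n\|\le4L\|x_n-x^\dagger\|. \tag{4.1}$$
If $x_n=x^\dagger$, this holds because $F$ is differentiable there.

Put $\theta=\mu\alpha\le1/2$. Since $F'(x^\dagger)=-\alpha Jx^\dagger$, the iteration reads
$$Jx_{n+1}=(1-\theta)Jx_n+\theta Jx^\dagger-\mu e_n .$$
Apply (2.2) with $x'=x_{n+1}$ and $x''=x^\dagger$, once with $x=x_n$ and once with $x=x^\dagger$. Adding the results with weights $1-\theta$ and $\theta$ gives
$$\Delta_{n+1}=(1-\theta)\big(\Delta_n-\Delta(x_n,x_{n+1})\big)-\theta\Delta(x^\dagger,x_{n+1})-\mu\langle e_n,x_{n+1}-x^\dagger\rangle .$$
By monotonicity, (2.1), and (4.1),
$$\begin{aligned}\Delta_{n+1}&\le(1-\theta)\Delta_n-\tfrac{c_X}2\|x_{n+1}-x_n\|^2+\mu\|e_n\|\,\|x_{n+1}-x_n\|\\&\le(1-\theta)\Delta_n+\frac{\mu^2\|e_n\|^2}{2c_X}\le\Big(1-\mu\alpha+\frac{8\mu^2L^2}{c_X^2}\Big)\Delta_n .\end{aligned}\tag{4.2}$$
The choice of $\mu$ finishes the proof. ∎

**Remark 4.2.** Inequality (4.2) also holds for variable stepsizes $\mu_n\le1/(2\alpha)$. The rule $\mu_n=1/(\alpha\log(n+8))$ needs no knowledge of $L$ and gives $\Delta_n=O(e^{-cn/\log n})$.

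## 5. Steepest descent method

We now use exact line search:

(S$_0$) choose $x_0\in X$;

(S$_1$) put $\psi_n=F'(x_n)+\alpha Jx_n$, and stop if $\psi_n=0$;

(S$_2$) let $\mu_n$ minimize $\mu\mapsto\Psi(x_n-\mu J^*\psi_n)$, set $x_{n+1}=x_n-\mu_nJ^*\psi_n$, and return to (S$_1$).

**Theorem 5.1.** *Let $X$ be 2-smooth and uniformly convex. Under* (B), *let $x_0\in A^*(L^\infty)$. The following holds almost surely for data (2.6) under* (A) *or* (B), *and for a prevalent set of data under* (C). *The iterates converge strongly to $x^\dagger$. If $X$ is a Hilbert space, then for some finite $L$*
$$\frac\alpha2\|x_n-x^\dagger\|^2\le\Psi(x_n)-\Psi(x^\dagger)\le\Big(1-\frac\alpha{2L+\alpha}\Big)^n\big(\Psi(x_0)-\Psi(x^\dagger)\big). \tag{5.1}$$

*Proof.* We first show that (2.4) holds at all iterates with one constant $L$. Under (A) and (C) this follows because $\Psi(x_n)$ decreases, so that the iterates are bounded.

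Under (B), choose $b$ so large that $\mathcal K_b$ is invariant and contains $x_0$. Suppose that $x_n\in\mathcal K_b$. The function minimized in (S$_2$) has derivative $-\|\psi_n\|^2$ at zero and is strongly convex with modulus $\alpha\|\psi_n\|^2$. Hence $0<\mu_n\alpha\le1$, and
$$x_{n+1}=(1-\mu_n\alpha)x_n+\mu_n\alpha\big(-F'(x_n)/\alpha\big)\in\mathcal K_b .$$

In all cases, (2.3) and (2.4) with the trial stepsize $1/(2L+\alpha G_X)$ give
$$\Psi(x_{n+1})\le\Psi(x_n)-\frac{\|\psi_n\|^2}{2(2L+\alpha G_X)}. \tag{5.2}$$
Thus $\psi_n\to0$. By monotonicity of $\partial F$,
$$\alpha\langle Jx_n-Jx^\dagger,x_n-x^\dagger\rangle\le\|\psi_n\|\,\|x_n-x^\dagger\|\to0 .$$
As in [1, Section 4], uniform convexity implies $x_n\to x^\dagger$.

In a Hilbert space $G_X=1$. Strong convexity gives the first inequality of (5.1), as well as $\|\psi_n\|^2\ge2\alpha(\Psi(x_n)-\Psi(x^\dagger))$. Inserting this into (5.2) proves the second. ∎

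The constants depend polynomially on the parameters. This gives a smoothed complexity bound in the sense of Spielman and Teng [20], for a problem in infinite dimensions.

**Corollary 5.2.** *Let $X$ be a Hilbert space, let $y$ be given by (2.6), and assume* (A) *or* (B). *Let $x_0=0$ and $\alpha,\sigma\in(0,1]$. The expected number of steepest descent steps needed to reduce $\Psi(x_n)-\Psi(x^\dagger)$ by a factor $\varepsilon\le1/2$ is at most*
$$C(\alpha\sigma)^{-C}\log(1/\varepsilon),$$
*where $C$ is independent of $\alpha$, $\sigma$, and $\varepsilon$.*

*Proof.* Under (A), the iterates satisfy $\alpha\|x_n\|^2\le2\|y\|_r^r$. Under (B), they lie in $\mathcal K_b$, where $b=1$ if $r=1$ and $b$ is given by (3.11) otherwise. So $R=\sup_n\|Ax_n\|_{C^s}$ is bounded by a polynomial in $1/\alpha$ and $\|\eta\|_\infty$. Theorems 3.1 and 3.2 and the Cauchy–Schwarz inequality give $\mathbb EL\le C(\alpha\sigma)^{-C}$. Now apply (5.1). ∎

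## 6. Conclusions

For the operators and noise considered here, the poor smoothness of $L^r$ does not prevent linear convergence, even for $r=1$. The slowness suspected in [1] does occur, as Example 3.6 shows, but it disappears almost surely under arbitrarily small rough noise. For $L^1$ fitting with $H$-Hölder exact data, the transition between a kink and a 2-smooth minimum lies where $AA^*$ becomes smoother than the noise.

We have not settled the endpoint $s=H$ or the optimality of (2.7) for rougher exact data. Example 3.5 concerns the functional and gives no lower bound for the iterations. All results refer to the continuous problem.

## Appendix

### Arbitrary compact operators

We use Maurey's factorization theorem [21]. If $X$ has type 2, in particular if it is 2-smooth, then for every bounded $T:X\to L^r(\Omega)$ with $1\le r<2$ there is a probability density $w$ such that
$$\int|Tx|^2w^{1-2/r}\,dt\le C\|T\|^2\|x\|^2\qquad(x\in X). \tag{A.1}$$
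Here $Tx=0$ almost everywhere on $\{w=0\}$, and $C$ depends only on $X$ and $r$.

*Proof of Theorem 3.4.* (i) We first change the density. Let $X$ be 2-smooth and $A:X\to L^r$ compact. Write $A=\sum_{n\ge1}A_n$, with $A_n$ of finite rank and $\|A_n\|\le C2^{-n}$. Let $w_n$ be a density as in (A.1) for $A_n$, and put
$$w=\tfrac12+\sum_{n\ge1}2^{-n-1}w_n,\qquad d\nu=w\,dt .$$
Multiplication by $w^{-1/r}$ is an isometry of $L^r(\Omega)$ onto $L^r(\nu)$. Since $-1\le1-2/r<0$, the operator $w^{-1/r}A_n:X\to L^2(\nu)$ has norm at most $C2^{-n/2}$.

We may therefore assume that the data space is $L^r(\nu)$, for a nonatomic probability measure $\nu$, and that $A:X\to L^2(\nu)$ is compact. In the second case of (C) this holds with $w=1$.

(ii) Divide $\Omega$ into $N_k$ sets of equal measure. Let $\xi_k$ take independent standard normal values on these sets, independently for different $k$. Then $\zeta=\sum_{k\ge1}2^{-k}\xi_k$ converges almost surely in $L^2(\nu)$. For $y_0\in L^r(\nu)$ put
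$$y_k=y_0+\sum_{j\le k}2^{-j}\xi_j,\qquad\rho_k=\rho*G_{4^{-k}/3},\qquad T_k(h,g)=\int\rho_k''(h-y_k)\,g^2\,d\nu .$$
Each $\rho_k''$ is bounded and Lipschitz. We claim that $N_{k+1}$ can be chosen, independently of $y_0$, so that
$$\sup_{\|x\|\le k,\ \|z\|\le1}\big|(T_{k+1}-T_k)(Ax,Az)\big|\le2^{-k} \tag{A.2}$$
with probability at least $1-2^{-k}$.

By compactness, we can first approximate all $Az$ in $L^2(\nu)$ by finitely many bounded functions $g$, and then all $Ax$ in $L^1(\nu)$ by finitely many functions $h$. We do this so accurately that $T_{k+1}-T_k$ changes by at most $2^{-k-1}$. The required accuracy depends only on the bounds and Lipschitz constants of $\rho_k''$ and $\rho_{k+1}''$, and not on $y_k$ or $y_{k+1}$.

Conditionally on $y_k$, each $T_{k+1}(h,g)$ has mean $T_k(h,g)$. It is a sum of $N_{k+1}$ independent terms of size at most $C_k/N_{k+1}$. Chebyshev's inequality and a union bound prove the claim.

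(iii) Let $y=y_0+\zeta$. By (A.2) and the Borel–Cantelli lemma, almost surely there is for each $n$ a number $L_n$ such that
$$T_k(Ax,Az)\le L_n\|z\|^2\qquad\text{for all }k\ge1,\ \|x\|\le n+1,\ z\in X .$$
The left side is the second derivative of $F_k(x)=\int\rho_k(Ax-y_k)\,d\nu$ in the direction $z$. Since $F_k\to F$ pointwise,
$$F(x+z)+F(x-z)-2F(x)\le L_n\|z\|^2\qquad(\|x\|\le n,\ \|z\|\le1). \tag{A.3}$$
Together with $F(x-z)\ge F(x)-\langle F'(x),z\rangle$, this gives (2.4) for $\|z\|\le1$. For $\|z\|\ge1$, the first bound in (2.5) gives a remainder of at most $2\|A\|^r\|z\|^2$.

Conversely, (2.4) implies an inequality of the form (A.3). For fixed $n$ and $L_n$, condition (A.3) defines a closed set of data. The set in the theorem is therefore Borel, and it contains $y_0+\zeta$ almost surely for every $y_0$. ∎
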